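# Fully regular cones and strict support points: exact conditions for lower continuity of minimal points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednarczuk proved that a minimal point of a set $A$ persists under lower continuous, upper Hausdorff continuous perturbations, provided that it is a limit of strictly minimal points and that $A$ and the perturbed sets have the domination property. We determine how far these two hypotheses are needed.

For a closed set with the domination property in a complete metrizable space, all minimal points persist under all such perturbations if and only if the strictly minimal points are dense among them (Theorem 2.3). In a Banach space with a fully regular cone, such as a Bishop-Phelps cone or the positive cone of $L^p$, $1\le p<\infty$, the domination property can be dropped for closed sets. The points that persist under all closed perturbations then form exactly the closure of the set of strictly minimal points (Theorem 3.1). This fails for every cone that is not fully regular (Theorem 3.2).

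In a Banach space, the density condition holds for all closed convex sets exactly when the cone has a weakly compact base (Theorem 4.1). It holds for the generic closed set if the space is separable and the cone is fully regular (Theorem 4.2).

**Key words:** minimal points, lower continuity, strict minimality, fully regular cones, Bishop-Phelps cones, Baire category

## 1 Introduction

Throughout, $Y$ is a real Hausdorff topological vector space, $\mathcal K\ne\{0\}$ is a closed convex pointed cone in $Y$, and $A\subset Y$ is nonempty. A point $a\in A$ is **minimal**, or a **cone support point**, if $A\cap(a-\mathcal K)=\{a\}$. We write $Min(A|\mathcal K)$, or $Min\,A$, for the set of these points. The **domination property** (DP) is the inclusion $A\subset Min\,A+\mathcal K$. It holds for every compact set.

By a **section** of $A$ we mean a set
$$A(a,O)=A\cap(a+O-\mathcal K),$$
where $a\in A$ and $O$ is an open $0$-neighbourhood. A point $a\in A$ is **strictly minimal**, $a\in SMin\,A$, if every neighbourhood of $a$ contains a section of the form $A(a,O)$. This is equivalent to [2, Definition 2.1]. Strictly minimal points are minimal.

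Let $\Gamma$ be a multivalued mapping from a topological space $U$ to $Y$.

- $\Gamma$ is **lower continuous** (l.c.) at $(y,u_0)$ if each neighbourhood of $y$ meets $\Gamma(u)$ for all $u$ near $u_0$. It is l.c. at $u_0$ if this holds for every $y\in\Gamma(u_0)$.
- $\Gamma$ is **upper Hausdorff continuous** (u.H.c.) at $u_0$ if, for each $0$-neighbourhood $O$, we have $\Gamma(u)\subset\Gamma(u_0)+O$ for all $u$ near $u_0$.

We call $\Gamma$ a **perturbation** of $A$ if $\Gamma(u_0)=A$ and $\Gamma$ is l.c. and u.H.c. at $u_0$. Sequences are included by taking $U=\mathbb N\cup\{\infty\}$. We put
$$\mathcal M(u)=Min\,\Gamma(u),\qquad \mathcal S(u)=SMin\,\Gamma(u).$$

The main theorem of Bednarczuk [2] derives lower continuity of $\mathcal M$ from (DP) and the density condition
$$Min\,A\subset \operatorname{cl}SMin\,A.\tag{D}$$
This line of work continues in [3, 4, 8]. Sufficient conditions for other types of convergence appear in [1, 13], and for convex sets in [16, 17]. Strict minimality itself is studied in [6, 9]. In particular, Daniilidis, De Bernardi and Miglierina [9] show that (D) can fail for a weakly compact convex subset of $\ell^2$ with its usual order.

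The stability theorems known to us in this setting give sufficient conditions. Here we prove that (D) is necessary, identify the stable points, and characterize the cones for which (DP) can be omitted. The central result, Theorem 3.1, concerns closed sets in a Banach space with a fully regular cone. It requires no convexity, boundedness or compactness, and the cone need not have a base or interior points.

Sections are nonempty and relatively open in $A$, and a section containing $x$ contains $A\cap(x-\mathcal K)$. We also use the following fact.

**(S)** *If $V$ is open and $x\in A\cap(V-\mathcal K)$, then $\operatorname{cl}A(x,O)\subset V-\mathcal K$ for some $O$.*

Indeed, write $x=v-k$ with $v\in V$, $k\in\mathcal K$, and choose $O$ with $v+O+O\subset V$. Then $\operatorname{cl}(x+O-\mathcal K)\subset x+O+O-\mathcal K\subset V-\mathcal K$.

The next lemma isolates the argument of [2, Theorem 2.3].

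**Lemma 1.1** *Let $\Gamma$ be a perturbation of $A$, and suppose that every neighbourhood of $y$ contains a section of $A$. Then each neighbourhood of $y$ contains a section of $\Gamma(u)$ for all $u$ near $u_0$.*

**Proof.** Given a $0$-neighbourhood $W$, choose a $0$-neighbourhood $W_1$ with $W_1+W_1\subset W$ and a section $A(a,O)\subset y+W_1$. Let $O_1\subset W_1$ be an open balanced $0$-neighbourhood with $O_1+O_1\subset O$. For $u$ near $u_0$ we have $\Gamma(u)\subset A+O_1$, and the set
$$E_u=\Gamma(u)\cap(a+O_1-\mathcal K)$$
is nonempty.

If $z\in E_u$, write $z=a'+o$ with $a'\in A$ and $o\in O_1$. Then $a'\in A(a,O)$, so $z\in y+W$. Thus $E_u\subset y+W$. By (S), $E_u$ contains a section of $\Gamma(u)$. □

## 2 Basic results

In our notation, the theorem to be improved reads as follows.

**Theorem 2.1 (Bednarczuk [2, Theorem 2.3])** *Let $\Gamma$ be a perturbation of $A$ whose values have (DP) in a neighbourhood of $u_0$. If $y\in\operatorname{cl}SMin\,A$, then $\mathcal M$ is l.c. at $(y,u_0)$.*

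We first replace the condition on $y$ by the weakest possible one.

**Definition 2.1** *A point $y\in Y$ is an **approximately strict support point** of $A$, written $y\in Q(A)$, if every neighbourhood of $y$ contains a section of $A$.*

The set $Q(A)$ is closed and contains $SMin\,A$.

**Theorem 2.2** *Let $A$ have (DP) and let $y\in Y$. The following are equivalent:*

*(a) $y\in Q(A)$;*

*(b) $\mathcal M$ is l.c. at $(y,u_0)$ for every perturbation of $A$ whose values have (DP);*

*(c) $\mathcal M$ is l.c. at $(y,u_0)$ for every perturbation of $A$ with $\Gamma(u)$ finite for $u\neq u_0$.*

**Proof.** Every section of a set with (DP) contains a minimal point of that set. Hence (a) implies (b) by Lemma 1.1. Finite sets have (DP), so (b) implies (c).

Suppose that $y+W$ contains no section of $A$, and choose a $0$-neighbourhood $W_1$ with $W_1+W_1\subset W$. For each $a\in A$ and each open balanced $0$-neighbourhood $O\subset W_1$ there is a point
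$$z=a+o-k\in A\setminus(y+W),\qquad o\in O,\ k\in\mathcal K.$$
Put $p(a,O)=a-k=z-o$. Then
$$p(a,O)\in(A+O)\cap(a-\mathcal K),\qquad p(a,O)\notin y+W_1.$$
For finite nonempty $F\subset A$ define
$$\Gamma(F,O)=F\cup\{p(a,O):a\in F\}.$$
A point $a$ of this set lying in $y+W_1$ belongs to $F$ and is dominated by $p(a,O)\ne a$. So $Min\,\Gamma(F,O)$ misses $y+W_1$.

Direct the pairs $(F,O)$ by increasing $F$ and decreasing $O$. Let $U$ consist of these pairs, as isolated points, and of a point $u_0$ whose basic neighbourhoods are the tails together with $u_0$. Put $\Gamma(u_0)=A$. Since $F\subset\Gamma(F,O)\subset A+O$, this is a perturbation of $A$, and (c) fails. □

To pass from small sections to strictly minimal points we use nested sets, as in Phelps's theorem on support cones [19] and in the theory of fragmentability [18].

**Lemma 2.1** *Let $Y$ be complete metrizable, with a fixed complete metric, and let $A$ be closed. Let $S$ be a section such that every section contained in $S$ contains sections of arbitrarily small diameter. Then $S\cap SMin\,A\ne\emptyset$.*

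**Proof.** By the hypothesis and (S), there are sections $S=S_0,S_1,\dots$ with $\operatorname{cl}S_n\subset S_{n-1}$ and $\operatorname{diam}S_n\le1/n$ for $n\ge1$. By completeness they have a common point $x$. By (S), each $S_n$ contains a section $A(x,O_n)$. Hence $x$ is strictly minimal. □

**Theorem 2.3** *Let $Y$ be complete metrizable, and let $A$ be closed and have (DP). Then $\mathcal M$ is l.c. at $u_0$ for every perturbation of $A$ whose values have (DP) if and only if (D) holds.*

**Proof.** Sufficiency is Theorem 2.1. Conversely, the continuity property gives $Min\,A\subset Q(A)$ by Theorem 2.2.

Let $S$ be any section. By (DP) it contains a minimal point $m$. Since $m\in Q(A)$ and $S$ is relatively open in $A$, the set $S$ contains sections of arbitrarily small diameter. This holds for all sections, so by Lemma 2.1 every section meets $SMin\,A$. Therefore $Q(A)\subset\operatorname{cl}SMin\,A$, and (D) follows. □

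At an individual point, Theorem 2.2 is strictly stronger than Theorem 2.1.

**Example 2.1** Give $Y=\mathbb R^2\times c_0$ the maximum norm and the coordinatewise order. Put $g(x)=\sum_n2^{-n}x_n$ and $D=\{x\in c_0:\|x\|\le1,\ g(x)=0\}$, and let
$$A=\{(t,-t,x):0\le t\le1,\ x\in tD\}\cup\{(0,0,x):x\in D\}.$$
This set is closed and bounded. The strictly positive functional $(s,t,x)\mapsto s+t+g(x)$ vanishes on it, so $Min\,A=A$ and (DP) holds.

For $x\in D$ and large $n$, the point $(1+2^{-n})^{-1}(x-\frac12e_n+2^{-n}e_1)$ lies in $D$, and its distance from $x-\frac12e_n$ tends to zero. Hence $D$, and each $tD$ with $t>0$, has no strictly minimal point. It follows that $SMin\,A=\emptyset$.

On the other hand, let $0<t\le1$ and let $O$ be the open ball of radius $t$. The section $A((t,-t,0),O)$ consists of points $(s,-s,x)$ with $0<s<2t$ and $\|x\|\le s$. Thus $0\in Q(A)$.

## 3 Applications to Banach spaces

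From now on $Y$ is a Banach space with closed unit ball $B$, and $H$ denotes the Hausdorff distance. We write $A(a,\delta)$ for the section defined by the open ball of radius $\delta$.

**Definition 3.1 (Krasnosel'skii [15])** *The cone $\mathcal K$ is **fully regular** if every norm bounded sequence with $x_{n+1}\in x_n-\mathcal K$ for all $n$ converges.*

The positive cones of $\ell^p$ and $L^p$, $1\le p<\infty$, are fully regular by the monotone and dominated convergence theorems.

A **base** of $\mathcal K$ is a convex set $\Theta$ generating $\mathcal K$ with $0\notin\operatorname{cl}\Theta$. By separation, $\mathcal K$ has a bounded base exactly when there are $f\in Y^*$ and $\alpha>0$ with
$$\|f\|=1,\qquad f(k)\ge\alpha\|k\|\quad(k\in\mathcal K).\tag{1}$$
Such a cone is fully regular, because (1) gives $\sum\|x_n-x_{n+1}\|<\infty$ for every bounded decreasing sequence.

For a fully regular cone, bounded closed sets have (DP); see [5, 12] for results of this kind. Indeed, starting from any $a_1\in A$, choose $a_{n+1}\in A\cap(a_n-\mathcal K)$ so that $\|a_{n+1}-a_n\|$ is at least half of its supremum. The sequence converges to some $a\in A$ lying below every $a_n$. Any $z\in A\cap(a-\mathcal K)$ satisfies $\|z-a_n\|\le2\|a_{n+1}-a_n\|\to0$, so $z=a$.

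We need a counterpart for strictly minimal points. For bounded closed convex sets and cones with a bounded base, their existence is shown in [9, Proposition 3.5].

**Proposition 3.1** *Let $\mathcal K$ be fully regular and let $A$ be closed. Then every bounded section of $A$ meets $SMin\,A$. Consequently*
$$Q(A)=\operatorname{cl}SMin\,A.$$

**Proof.** By Lemma 2.1, it suffices to show that every bounded section $S$ contains sections of arbitrarily small diameter. Suppose that all sections contained in $S$ have diameter greater than $2\varepsilon>0$.

Take $a_1\in S$. Given $a_n\in S$, use (S) to choose $\delta_n\le2^{-n}$ with $A(a_n,\delta_n)\subset S$. This section contains a point
$$a_{n+1}=a_n+b_n-k_n,\qquad\|b_n\|<2^{-n},\quad k_n\in\mathcal K,$$
with $\|a_{n+1}-a_n\|>\varepsilon$. The sequence $a_n-\sum_{i<n}b_i$ is bounded and decreasing, so it converges. Then $(a_n)$ converges too, a contradiction. □

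We can now prove the main theorem. No domination property is assumed, either for $A$ or for its perturbations.

**Theorem 3.1** *Let $Y$ be a Banach space, $\mathcal K$ a fully regular cone, $A$ a closed set and $y\in Y$. The following are equivalent:*

*(a) $y\in\operatorname{cl}SMin\,A$;*

*(b) $\mathcal S$ is l.c. at $(y,u_0)$ for every closed-valued perturbation of $A$;*

*(c) $\mathcal M$ is l.c. at $(y,u_0)$ for every closed-valued perturbation of $A$;*

*(d) $\operatorname{dist}(y,Min\,A_n)\to0$ whenever the sets $A_n$ are closed and $H(A_n,A)\to0$.*

*In particular, $\mathcal S$ is l.c. at $u_0$ for every closed-valued perturbation of $A$. The same is true of $\mathcal M$ if and only if (D) holds.*

**Proof.** Assume (a) and let $\varepsilon>0$. By Lemma 1.1, for $u$ near $u_0$ the ball $y+\varepsilon B$ contains a section of $\Gamma(u)$. This section is bounded, so it meets $\mathcal S(u)$ by Proposition 3.1. This proves (b). The implications (b)⇒(c)⇒(d) are immediate.

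Suppose that (a) fails. By Proposition 3.1 there is $\varepsilon>0$ such that $y+2\varepsilon B$ contains no section of $A$. For $0<\delta<\varepsilon$ put
$$A_\delta=A\cup\{x:\operatorname{dist}(x,A)\le\delta,\ \|x-y\|\ge\varepsilon\}.$$
This set is closed and $H(A_\delta,A)\le\delta$.

Let $a\in A_\delta$ with $\|a-y\|<\varepsilon$. Then $a\in A$, so there is $z=a+b-k\in A$ with $\|b\|<\delta$, $k\in\mathcal K$ and $\|z-y\|>2\varepsilon$. The point $a-k=z-b$ is within $\delta$ of $A$ and at distance greater than $\varepsilon$ from $y$. It therefore belongs to $A_\delta$ and differs from $a$, so $a$ is not minimal. Thus $\operatorname{dist}(y,Min\,A_\delta)\ge\varepsilon$, and (d) fails. □

For any other cone, no point of any closed set satisfies (d).

**Theorem 3.2** *If $\mathcal K$ is not fully regular, then every closed set $A$ is a Hausdorff limit of closed sets without minimal points. Hence the implication (a)⇒(d) of Theorem 3.1 characterizes fully regular cones.*

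**Proof.** Let $(x_n)$ be bounded, decreasing and not convergent. Each cluster point lies below all the $x_n$, and therefore below every other cluster point. Since $\mathcal K$ is pointed, there is at most one cluster point. The sequence is thus not relatively compact, and it has a subsequence without cluster points.

The terms of this subsequence form a bounded closed set $D$ with $Min\,D=\emptyset$. After scaling, $D\subset B$. Let $N$ be a maximal subset of $A$ whose points are at mutual distances at least $\delta$, and put
$$A_\delta=N+\tfrac\delta3D.$$
The pieces $a+\frac\delta3D$, $a\in N$, are closed and at mutual distances at least $\delta/3$. So $A_\delta$ is closed. It has no minimal point, and $H(A_\delta,A)\le4\delta/3$.

For the last assertion take $A=\{0\}$. □

### 3.1 Bishop-Phelps cones

Fix $f\in Y^*$ with $\|f\|=1$, and for $0<\alpha<1$ let
$$\mathcal K_\alpha=\{x:f(x)\ge\alpha\|x\|\}.$$
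In [2, Theorem 3.4], the point $y$ is required to be a limit of points that are minimal for larger cones $\mathcal K_\beta$. Together with Theorem 3.1, the next result shows that this requirement is also necessary.

**Proposition 3.2** *Let $\mathcal K=\mathcal K_\alpha$, and let $A$ be closed with $\inf f(A)>-\infty$. Then*
$$\operatorname{cl}SMin\,A=\operatorname{cl}\bigcup_{0<\beta<\alpha}Min(A|\mathcal K_\beta).$$

**Proof.** The inclusion $\supset$ is due to [2], and has the following direct proof. Let $a\in Min(A|\mathcal K_\beta)$ and $z\in A(a,\delta)$, $z\neq a$. Then
$$\beta\|a-z\|>f(a-z)\ge\alpha\|a-z\|-(1+\alpha)\delta.$$
So $\|a-z\|\le(1+\alpha)\delta/(\alpha-\beta)$, and $a\in SMin\,A$.

Conversely, let $a\in SMin\,A$ and $\varepsilon>0$, and choose $\delta$ with $A(a,\delta)\subset a+\varepsilon B$. Take a unit vector $e$ with $\sigma=f(e)-\alpha>0$, and put $R=2(f(a)-\inf f(A))/\alpha$. Choose $\beta\in[\alpha/2,\alpha)$ so that $t=(\alpha-\beta)R/\sigma<\delta$.

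If $z=a-x\in A$ with $x\in\mathcal K_\beta$, then $\|x\|\le R$, and
$$f(x+te)\ge\beta\|x\|+t\alpha+(\alpha-\beta)R\ge\alpha\|x+te\|.$$
Thus $z=a+te-(x+te)\in A(a,\delta)$. So the closed set $A\cap(a-\mathcal K_\beta)$ lies in $a+\varepsilon B$. Since $\mathcal K_\beta$ is fully regular, this set has a $\mathcal K_\beta$-minimal point, and that point belongs to $Min(A|\mathcal K_\beta)$. □

For a cone with a bounded base, restricting to convex perturbations of a convex set produces no additional stable points.

**Theorem 3.3** *Let $\mathcal K$ have a bounded base, let $A$ be closed and convex, and let $y\notin\operatorname{cl}SMin\,A$. Then $A$ has a perturbation by a sequence of nonempty bounded closed convex sets $A_n$ with*
$$\inf_n\operatorname{dist}(y,Min\,A_n)>0.$$
*If $A$ is bounded, one can also have $H(A_n,A)\to0$.*

**Proof.** Assume $y=0$, and take $f,\alpha$ as in (1). By Proposition 3.1 there is $\varepsilon>0$ such that $4\varepsilon B$ contains no section of $A$. The function
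$$\varphi(x)=f(x)+2\max\{\|x\|-2\varepsilon,0\}$$
is convex and continuous. It equals $f$ on $2\varepsilon B$ and satisfies $\varphi(x)\ge\max\{-2\varepsilon,\|x\|-4\varepsilon\}$. Put
$$A_\delta=\{x:\operatorname{dist}(x,A)+\delta^2\varphi(x)\le\delta\}.$$

This set is bounded, closed and convex. Its points are within $\delta+2\varepsilon\delta^2$ of $A$, and it contains each $a\in A$ with $\delta\varphi(a)\le1$. As $\delta\to0$ along a sequence we therefore obtain a perturbation of $A$, with Hausdorff convergence if $A$ is bounded.

Take $\delta$ so small that $A_\delta\neq\emptyset$ and $\delta+2\varepsilon\delta^2<\varepsilon/2$. Let $x\in A_\delta\cap\varepsilon B$. We show that $x$ is not minimal.

Put $\gamma=\min\{\varepsilon/4,\ \delta^2\alpha\varepsilon/2\}$, and choose $a\in A$ with $\|x-a\|\le\operatorname{dist}(x,A)+\gamma$. Then $\|a\|\le7\varepsilon/4$. There is $z=a+b-k\in A$ with $\|b\|<\gamma$, $k\in\mathcal K$ and $\|z\|>4\varepsilon$. Hence $\|k\|>\varepsilon$, and
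$$\operatorname{dist}(x-k,A)\le\|x-a-b\|\le\operatorname{dist}(x,A)+2\gamma.$$
By convexity of the distance function, the same bound holds with $k'=\varepsilon k/\|k\|$ in place of $k$. Moreover $x-k'\in2\varepsilon B$, so $\varphi(x-k')\le\varphi(x)-\alpha\varepsilon$. Since $2\gamma\le\delta^2\alpha\varepsilon$, we get $x-k'\in A_\delta$. □

## 4 Density problems

It remains to see how often (D) holds. In [2, Theorem 4.2], lower continuity is proved at a closed convex set $A$ under three assumptions: $\mathcal K$ has a weakly compact base, $Min\,A$ is bounded, and the values of $\Gamma$ have (DP). For closed-valued perturbations the last two can be omitted, while the first cannot be weakened.

We use James's theorem [14]: a nonempty bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its infimum on it. The link between weak compactness and unbounded bases used below is known, see [7, Proposition 4.4]. The implication (a)⇒(b) is a standard argument; compare [9, Theorem 3.2].

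**Theorem 4.1** *For a cone $\mathcal K$ in a Banach space, the following are equivalent:*

*(a) $\mathcal K$ has a weakly compact base;*

*(b) $Min\,A=SMin\,A$ for every closed convex set $A$;*

*(c) (D) holds for every closed convex set $A$;*

*(d) $\mathcal M$ is l.c. at $u_0$ for every closed-valued perturbation of a closed convex set;*

*(e) $\mathcal M$ is l.c. at $u_0$ for every perturbation all of whose values are bounded, closed, convex and have (DP).*

**Proof.** Assume (a), with a weakly compact base $\Theta\subset B$. Let $A$ be closed and convex and, after translation, let $0\in Min\,A$. For $\varepsilon>0$ the set $A+\varepsilon\Theta$ is weakly closed and misses $0$. So $\operatorname{dist}(A,-\varepsilon\Theta)\ge\delta$ for some $\delta\in(0,\varepsilon]$.

Let $z=b-t\theta\in A$ with $\|b\|<\delta$, $t\ge0$, $\theta\in\Theta$. If $t\ge\varepsilon$, then $(\varepsilon/t)z\in A$ is at distance less than $\delta$ from $-\varepsilon\theta$, which is impossible. Hence $A(0,\delta)\subset2\varepsilon B$, which proves (b).

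Since $\mathcal K$ is fully regular under (a), Theorem 3.1 then gives (d). Clearly (b)⇒(c) and (d)⇒(e), and (c)⇒(e) by Theorem 2.1. It remains to show that (e) fails if (a) fails.

*Step 1. There are a separable closed subspace $Z$, a functional $g\in Z^*$ that is positive on $(\mathcal K\cap Z)\setminus\{0\}$, and unit vectors $k_n\in\mathcal K\cap Z$ with $g(k_n)\to0$.*

Suppose first that $0$ lies in the closed convex hull of the unit vectors of $\mathcal K$. Then it lies in the closed convex hull of a countable set $C$ of them. Let $Z$ be the closed span of $C$.

For each nonzero $k\in\mathcal K\cap Z$, separating $-k$ from $\mathcal K\cap Z$ gives a norm one functional on $Z$ that is nonnegative on $\mathcal K\cap Z$ and positive at $k$. By the Lindelöf property, a sequence $(g_j)$ of these functionals suffices for all $k$. Then $g=\sum2^{-j}g_j$ is positive on $(\mathcal K\cap Z)\setminus\{0\}$, and $\inf_Cg=0$.

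Otherwise, separation gives (1). The base $\Theta=\mathcal K\cap\{f=1\}$ is bounded, closed and not weakly compact. By James's theorem some $h\in Y^*$ does not attain its infimum $m$ on $\Theta$. Take $g=h-mf$, let $(k_n)$ be the normalization of a minimizing sequence in $\Theta$, and let $Z$ be its closed span. Since the elements of $\Theta$ have norm at least $1$, we have $g(k_n)\to0$.

*Step 2. The perturbation.* Put $X=Z\cap\ker g$ and $A=X\cap B$. Since $X\cap\mathcal K=\{0\}$, we have $Min\,A=A$, and $A$ has (DP).

Fix $e\in Z$ with $g(e)=1$, and let $v_n=k_n-g(k_n)e\in X$. We may assume $\|v_n\|\ge1/2$. Choose $h_n\in Y^*$ with $\|h_n\|\le2$ and $h_n(v_n)=1$, and define
$$T_nx=x+g(k_n)h_n(x)e.$$
Then $T_nv_n=k_n$ and $\eta_n=\|T_n-I\|\to0$.

Choose increasing finite-dimensional subspaces $X_n\subset X$ with $v_n\in X_n$ and with union dense in $X$. The compact convex sets $A_n=T_n(X_n\cap B)$ have (DP). They form a perturbation of $A$, since $A_n\subset A+\eta_nB$ and $\operatorname{dist}(a,A_n)\to0$ for each $a\in A$.

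If $x\in X_n$ and $\|x\|<1$, then $T_nx-tk_n=T_n(x-tv_n)\in A_n$ for small $t>0$. So every minimal point of $A_n$ is the image of a unit vector and has norm at least $1-\eta_n$. As $0\in Min\,A$, (e) fails. □

Thus (D) fails for some convex sets whenever the cone has no weakly compact base. We now show that, for large classes of cones, its failure is exceptional in the sense of Baire category.

**Lemma 4.1** *Let $A$ be closed, $y\in Min\,A$ and $\delta>0$. There is a closed set $A'$ with $H(A',A)\le\delta$ and $y\in SMin\,A'$.*

**Proof.** Each $a\in A\setminus\{y\}$ lies outside $y-\mathcal K$. Choose a norm one functional $f_a$ with $f_a(a)\ge\sup f_a(y-\mathcal K)$, and a unit vector $v_a$ with $f_a(v_a)\ge1/2$. Then $\operatorname{dist}(a+\delta v_a,\,y-\mathcal K)\ge\delta/2$. The set
$$A'=\{y\}\cup\operatorname{cl}\{a+\delta v_a:a\in A\setminus\{y\}\}$$
satisfies $H(A',A)\le\delta$ and $A'(y,\delta/2)=\{y\}$. □

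Let $\mathcal F$ be the space of nonempty closed subsets of $Y$, with the complete metric $\min\{H,1\}$. The category argument in the next proof is that of Fort [11].

**Theorem 4.2** *Let $Y$ be a separable Banach space and let $\mathcal K$ be fully regular. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal F$ such that every $A\in\mathcal G$ satisfies (D). Moreover, if $A_n\to A\in\mathcal G$ in $\mathcal F$, then $Min\,A_n$ converges to $\operatorname{cl}Min\,A$ in the Painlevé-Kuratowski sense.*

**Proof.** Let $(V_j)$ be a countable base of open sets of $Y$. By Theorem 3.1(b), the sets
$$\mathcal O_j=\{A\in\mathcal F:SMin\,A\cap V_j\ne\emptyset\}$$
are open. Their boundaries are closed and nowhere dense. Let $\mathcal G$ be the complement of the union of these boundaries.

Let $A_n\to A\in\mathcal G$, let $y\in\limsup Min\,A_n$, and let $V_j$ contain $y$. Then $Min\,A_n$ meets $V_j$ for infinitely many $n$. For these $n$, Lemma 4.1 gives $A_n\in\operatorname{cl}\mathcal O_j$. So $A\in\operatorname{cl}\mathcal O_j$, and hence $A\in\mathcal O_j$. Therefore $y\in\operatorname{cl}SMin\,A$. Together with Theorem 3.1, this gives
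$$\limsup Min\,A_n\subset\operatorname{cl}SMin\,A\subset\liminf Min\,A_n.$$
The constant sequence $A_n=A$ yields (D), so the middle set equals $\operatorname{cl}Min\,A$. □

For convex sets, and under different assumptions, we obtain Hausdorff continuity without separability. Let $\mathcal C$ be the complete metric space of nonempty bounded closed convex subsets of $Y$ with the metric $H$. The device of adding a small rotund term is borrowed from renorming theory [10].

**Theorem 4.3** *Let $Y$ be a Banach space. Suppose that $\mathcal K$ has a bounded base, or that $Y$ is uniformly convex and $\mathcal K$ is fully regular. Then for all $C$ in a dense $G_\delta$ subset of $\mathcal C$ we have $Min\,C=SMin\,C$, and*
$$H(Min\,C_n,Min\,C)\to0\quad\text{whenever }C_n\to C\text{ in }\mathcal C.$$

**Proof.** Put $\psi=f^2$ in the first case, with $f$ from (1), and $\psi=\|\cdot\|^2$ in the second. Then $\psi$ is nonnegative, convex and Lipschitz on bounded sets. For all $R,\varepsilon>0$ there is $\omega>0$ such that
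$$\psi(x-k/2)\le\tfrac12\psi(x)+\tfrac12\psi(x-k)-\omega\tag{2}$$
whenever $x,\,x-k\in RB$, $k\in\mathcal K$ and $\|k\|\ge\varepsilon$. In the first case $\omega=\alpha^2\varepsilon^2/4$ works. In the second, (2) is the standard uniform convexity of the squared norm on bounded sets.

Let $\mathcal G_\varepsilon$ consist of those $C\in\mathcal C$ for which there is $\delta\in(0,\varepsilon]$ such that
$$A(x,\delta)\subset x+2\varepsilon B\quad\text{whenever }A\in\mathcal C,\ H(A,C)<\delta,\ x\in Min\,A.\tag{3}$$
This set is open, since $\delta/2$ works for all sets within $\delta/2$ of $C$.

To prove that it is dense, take $A_0\in\mathcal C$ and $r>0$. Choose $\eta>0$ with $\eta\psi\le r$ on $A_0$, and put
$$h=\operatorname{dist}(\cdot,A_0)+\eta\psi,\qquad C=\{h\le r\}.$$
Then $A_0\subset C\in\mathcal C$ and $H(C,A_0)\le r$. Choose $R$ with $C+3B\subset RB$, a Lipschitz constant $L>0$ of $h$ on $RB$, and $\omega$ as in (2). Let $\delta=\min\{1,\varepsilon,\eta\omega/(3L)\}$.

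Take $A$ and $x$ as in (3), and let $z=x+b-k\in A$ with $\|b\|<\delta$, $k\in\mathcal K$. Suppose that $\|k\|\ge\varepsilon$. Both $x$ and $x-k$ are at distance less than $2\delta$ from $C$, and so is their midpoint $m$. By (2),
$$h(m)\le r+2L\delta-\eta\omega\le r-L\delta.$$
Hence $m+\delta B\subset C$.

If $m\notin A$, there is a norm one functional $\ell$ with $\ell(m)\ge\sup\ell(A)$. Then $\sup\ell(C)\ge\sup\ell(A)+\delta$, contrary to $H(A,C)<\delta$. So $m=x-k/2\in A$, which contradicts the minimality of $x$. Thus $\|k\|<\varepsilon$, and (3) holds.

Now let $C\in\bigcap_j\mathcal G_{1/j}$. Taking $A=C$ in (3) gives $Min\,C=SMin\,C$. Fix $\varepsilon=1/j$ and a corresponding $\delta$, and let $A\in\mathcal C$ with $H(A,C)<\delta/2$. Let $A_1,A_2$ be $A,C$ in either order, and let $x\in Min\,A_1$. Choose successively

- $x'\in A_2$ with $\|x'-x\|<\delta/2$;
- $w\in Min\,A_2\cap(x'-\mathcal K)$, using (DP);
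- $z\in A_1$ with $\|z-w\|<\delta/2$.

Then $z\in A_1(x,\delta)$, so $\|w-x\|\le3\varepsilon$ by (3). Hence $H(Min\,A,Min\,C)\le3\varepsilon$. □

## 5 Concluding remarks

The report [2] ends by observing that the positive cones of $\ell^p$ and $L^p$, $1<p<\infty$, have no bounded base, which excludes them from most of its applications. Theorems 3.1 and 4.3 apply to these cones, and so does Theorem 4.2 in the separable case. Theorem 4.1 shows that exceptional convex sets must exist for them.

After reversing the order, Theorem 3.1 also shows that the isolated maximal point in [9, Proposition 3.7] is unstable. Arbitrarily small closed perturbations leave no maximal point in a fixed neighbourhood of it.

Two questions are not settled here. We do not know whether Theorem 3.3 extends to fully regular cones without a bounded base; for these cones the perturbations built in Theorem 3.1 need not be convex. We also do not know whether separability is needed in Theorem 4.2.

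## References

[1] Attouch H., Riahi H., Stability results for Ekeland's ε-variational principle and cone extremal solutions, Math. Oper. Res. 18 (1993), 173–201.

[2] Bednarczuk E.M., Bishop-Phelps cones and convexity: applications to stability of vector optimization problems, INRIA Rapport de recherche 2806 (1996).

[3] Bednarczuk E.M., A note on lower semicontinuity of minimal points, Nonlinear Anal. 50 (2002), 285–297.

[4] Bednarczuk E.M., Stability analysis for parametric vector optimization problems, Dissertationes Math. 442 (2007).

[5] Borwein J.M., On the existence of Pareto efficient points, Math. Oper. Res. 8 (1983), 64–73.

[6] Casini E., Miglierina E., The geometry of strict maximality, SIAM J. Optim. 20 (2010), 3146–3160.

[7] Casini E., Miglierina E., Polyrakis I.A., Xanthos F., Reflexive cones, arXiv:1201.4927.

[8] Chuong T.D., Yao J.-C., Yen N.D., Further results on the lower semicontinuity of efficient point multifunctions, Pacific J. Optim. 6 (2010), 405–422.

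[9] Daniilidis A., De Bernardi C.A., Miglierina E., ABB theorems: results and limitations in infinite dimensions, arXiv:2407.10509.

[10] Fabian M., Zajíček L., Zizler V., On residuality of the set of rotund norms on a Banach space, Math. Ann. 258 (1982), 349–351.

[11] Fort M.K., Points of continuity of semi-continuous functions, Publ. Math. Debrecen 2 (1951), 100–102.

[12] Ha T.X.D., On the existence of efficient points in locally convex spaces, J. Global Optim. 4 (1994), 265–278.

[13] Huang X.X., Stability in vector-valued and set-valued optimization, Math. Methods Oper. Res. 52 (2000), 185–193.

[14] James R.C., Weakly compact sets, Trans. Amer. Math. Soc. 113 (1964), 129–140.

[15] Krasnosel'skii M.A., Positive Solutions of Operator Equations, Noordhoff, Groningen, 1964.

[16] Lucchetti R., Miglierina E., Stability for convex vector optimization problems, Optimization 53 (2004), 517–528.

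[17] Miglierina E., Molho E., Convergence of minimal sets in convex vector optimization, SIAM J. Optim. 15 (2005), 513–526.

[18] Namioka I., Radon-Nikodým compact spaces and fragmentability, Mathematika 34 (1987), 258–281.

[19] Phelps R.R., Support cones in Banach spaces and their applications, Adv. Math. 13 (1974), 1–19.
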